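\documentclass{llncs}

\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\Ot}{\tilde O}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\gain}{\mathit{gain}}
\newcommand{\Z}{\mathbb{Z}}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\SetArgSty{textnormal}

\begin{document}

\title{Mining Optimal Geometric Subtiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{in Truly Subcubic Time}
\institute{}
\maketitle

\begin{abstract}
A tile tree summarises a binary matrix by nested rectangles of different densities. To grow such a tree, one repeatedly looks for the subtile that shortens the description of the data the most. Tatti and Vreeken find this subtile in $\Theta(NM\min(N,M))$ time, which is cubic for square data.

We lower the exponent while keeping the answer exact. For $N \geq M$ and a tree of $k$ tiles, our algorithm always returns an optimal subtile, and takes expected time $\Ot(NM^{2-\varepsilon}k^{\varepsilon})$ for an absolute constant $\varepsilon > 0$. In particular, the rectangle that splits an $N$-by-$N$ binary matrix with the least entropy can be found in truly subcubic time. The constant $\varepsilon$ is very small, so the improvement is a theoretical one.
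\end{abstract}

\section{Introduction}
\label{sec:intro}

An ordered binary dataset is often well described by a few rectangles: a dense region, a sparse hole inside it, and so on. Gionis et al.~\cite{gionis} introduced such hierarchies of tiles. Tatti and Vreeken~\cite{stijl} score them by description length, and their \textsc{Stijl} algorithm builds them one tile at a time. Its running time is dominated by the search for the best subtile of a given tile.

An $N$-by-$M$ tile has $\Theta(N^2M^2)$ subtiles. The main result of~\cite{stijl} is the \textsc{FindTile} procedure, which finds the best one in $\Theta(NM\min(N,M))$ time by making one linear scan for each pair of columns. To our knowledge, no polynomial improvement is known, even for the first subtile of the root.

In this paper we give such an improvement. For $N \geq M$ and a current tree of $k$ tiles, we find an optimal subtile in expected time
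\[
	O\bigl(NM^2 \cdot (k/M)^{\varepsilon} \log^{O(1)} N\bigr)
\]
on every dataset. The saving is polynomial in $M$ whenever $k \leq M^{1-\delta}$ for a fixed $\delta > 0$, which includes the small trees that one wants to read.

If the score were linear, this would be the maximum subarray problem, for which subcubic algorithms exist~\cite{vx,av}. The score is, however, strictly convex, and different rectangles call for different linearisations. We handle this in two steps. First, we use the thin matrix products of Alman and Vassilevska Williams~\cite{av} to search many top rows at once for a given bottom row. This suffices unless the best top and bottom rows keep moving together. Second, we show that in the remaining case the density near the top row almost determines the bottom row. The possible optima then lie on a surface that depends on the data, and we filter this surface in less time than it takes to list it.

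We define the score in Section~\ref{sec:score}. Section~\ref{sec:mining} states the main theorem and reduces it to a threshold problem, which we solve in Section~\ref{sec:finding}. Earlier work is reviewed in Section~\ref{sec:related}, after which we discuss the limits of the result and conclude. The proofs of Lemmata~\ref{lem:pieces}--\ref{lem:pass} are in Appendix~\ref{sec:apx}.

\section{Scoring Subtiles}
\label{sec:score}

We first recall the setting of~\cite{stijl}.

\vspace{0.2em}
\textbf{Notation}
A \emph{tile} is a submatrix formed by consecutive rows and consecutive columns of a binary matrix. A \emph{tile tree} $\mathcal{T}$ is an ordered tree of tiles in which the root is the whole matrix and each child lies inside its parent. Every entry is encoded by the first tile, in post-order, that contains it.

We fix a tree $\mathcal{T}$ with $k$ tiles, and a tile $X \in \mathcal{T}$ with $N$ rows and $M$ columns. By transposing, we may assume $N \geq M$. The entries encoded by $X$ are called \emph{free}. The other entries of $X$ form a union of fewer than $k$ rectangles. Let $o$ and $z$ be the numbers of free 1s and free 0s. We assume $o + z > 0$, and write $\rho = o/(o+z)$.

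\vspace{0.2em}
\textbf{The Gain of a Subtile}
Let $L(x,y) = -x\log\frac{x}{x+y} - y\log\frac{y}{x+y}$, extended by continuity. Suppose that a subtile $Y$ of $X$ has $w$ free entries, of which $u$ are 1s. By Proposition~1 of~\cite{stijl}, making $Y$ the last child of $X$ shortens the total description by
\[
	\gain(w,u) = L(o,z) - L(u,\, w-u) - L(o-u,\, z-w+u),
\]
minus a model cost that is the same for all subtiles of $X$. The gain is defined on the parallelogram $\Pi = \{(w,u) \mid 0 \leq u \leq o,\ 0 \leq w-u \leq z\}$. Since $L$ is concave and homogeneous, the gain is convex, non-negative, and zero on the diagonal $u = \rho w$. We call $Y$ \emph{dense} if $u > \rho w$.

\vspace{0.2em}
\textbf{Model of Computation}
We use a word RAM with $O(\log N)$-bit words. All integers, and the numerators and denominators of all rationals, are of size $N^{O(1)}$. As in the analysis of \textsc{FindTile}, comparing two scores takes unit time; we allow rational arguments. The notation $\Ot$ hides factors $\log^{O(1)} N$. After computing prefix sums in $O(NM+k)$ time, we obtain $(w,u)$ for any subtile in constant time.

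\section{Mining Optimal Subtiles}
\label{sec:mining}

Each step of \textsc{Stijl} solves the following problem.

\begin{problem}[Optimal Subtile]
\label{prob:optimal}
Find a subtile of $X$ with the largest gain.
\end{problem}

\begin{theorem}
\label{thm:main}
There are a constant $\varepsilon > 0$ and a randomised algorithm that always solves Problem~\ref{prob:optimal} correctly, in expected time $\Ot(NM^{2-\varepsilon}k^{\varepsilon})$.
\end{theorem}

It is enough to find the best dense subtile, as we can then swap 0s and 1s and repeat. We do so by testing thresholds. Given $t \geq 0$, define
\[
	\phi(w) = \max\{u \mid (w,u) \in \Pi,\ \gain(w,u) \leq t\}
\]
for real $w \in [0, o+z]$, and $\phi(w) = o$ for larger $w$. This function is concave and non-decreasing, and $0 \leq \phi(w) \leq w$. A subtile is dense with gain above $t$ exactly when $u > \phi(w)$. We call such a subtile \emph{violating}.

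\begin{problem}[Violating Subtile]
\label{prob:violating}
Let $M \leq n \leq N$. We are given a band of at most $n$ consecutive rows of $X$, a horizontal line that divides the band, and a threshold $t$ that is the gain of an integer point of $\Pi$. Find a violating subtile of the band that has rows on both sides of the line, or report that there is none.
\end{problem}

Let $h = \fl{(M/k)^{1/\Gamma}}$, where $\Gamma$ is a large absolute constant that is chosen after all other constants. If $h < 2$, then \textsc{FindTile} already meets the bound of Theorem~\ref{thm:main}, so we assume $h \geq 2$. By the choice of $\Gamma$, every fixed power of $h$ that occurs below is at most $M/k$ and at most $M^{0.06}$.

\begin{proposition}
\label{prop:violating}
Problem~\ref{prob:violating} can be solved without error in expected time $\Ot(nM^2/\sqrt{h})$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main}]
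Fix a band and a line. We first solve Problem~\ref{prob:violating} for $t = 0$. If no tile is found, then no dense subtile across the line has positive gain. Otherwise, let $t^*$ be the largest such gain. We maintain bounds $t_1 < t^* \leq t_2$, initially $0$ and $\infty$, and a tile with gain above $t_1$.

Consider the integer points of $\Pi$ with $w \leq nM$, $u \geq \rho w$, and gain strictly between $t_1$ and $t_2$. For fixed $w$ the gain is monotone in $u \geq \rho w$, so we can sample one of these points uniformly in $\Ot(nM)$ time. We solve Problem~\ref{prob:violating} for its gain, and update either $t_1$ and the tile, or $t_2$. As in randomised selection, no points remain after an expected $O(\log N)$ rounds. The stored tile then has gain at least $t_2$, and hence equal to $t^*$.

Now halve the rows of $X$ recursively, running this search at each dividing line, until the bands have at most $M/h^{1/4}$ rows. A level with bands of about $n'$ rows costs
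\[
	\Ot\bigl((N/n') \max(n',M)\, M^2/\sqrt{h}\bigr) = \Ot(NM^2/h^{1/4}).
\]
In each final band we run \textsc{FindTile}, whose scan accepts the totals $o$ and $z$ as parameters, in $O(n'^2M)$ time. This also adds up to $O(NM^2/h^{1/4})$. We return the best tile seen, and obtain the theorem with $\varepsilon = 1/(4\Gamma)$.
\qed\end{proof}

\section{Finding a Violating Subtile}
\label{sec:finding}

This section proves Proposition~\ref{prop:violating}. We write $W = nM+1$.

\vspace{0.2em}
\textbf{Four Tools}
Whether a tile is violating depends only on $\fl{\phi(w)}$. Our first lemma replaces $\phi$ by polynomials without changing this value. It is important that the exponent below is smaller than $1/2$.

\begin{lemma}
\label{lem:pieces}
In $\Ot(W)$ time we can split $\{0,\ldots,W\}$ into $O(W^{0.47})$ intervals, called \emph{pieces}, and find a function $\tilde\phi$ that on each piece is a rational polynomial of degree below $60$, such that $\fl{\tilde\phi(w)} = \fl{\phi(w)}$ and $|\tilde\phi(w) - \phi(w)| \leq W^{-2}$ for all $w \in \{0,\ldots,W\}$.
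\end{lemma}

The second lemma is the source of all our savings. It is a vector-valued form of the data structure of Alman and Vassilevska Williams~\cite{av}.

\begin{lemma}
\label{lem:pool}
For every integer $\gamma \geq 1$ there is an integer $\gamma' \geq \gamma$ with the following property. Let $B_1,\ldots,B_{n_1}$ be integer matrices of a common shape, with at most $h^\gamma$ rows and columns, and let $y_1,\ldots,y_{n_2}$ be integer vectors. In time
\[
	O\bigl(n_1n_2/h^{\gamma} + (n_1+n_2)h^{\gamma'}\bigr)
\]
we can compute a \emph{pool} of vectors such that any product $B_iy_j$ is an integer combination of $O(\sqrt h)$ pool vectors. Given $i$ and $j$, the coefficients and pointers to these vectors are found in $\Ot(\sqrt h)$ time.
\end{lemma}

The time bound also bounds the size of the pool. If the matrices have a single row, the lemma evaluates any inner product in $\Ot(\sqrt h)$ time. We define $g = h^{\gamma'}$, where $\gamma'$ is the constant for $\gamma = 43$.

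The last two lemmata reduce polynomials and inequalities to a few bits.

\begin{lemma}
\label{lem:tables}
Consider rational polynomials $P$ of bounded degree in a bounded number $v$ of variables, and let $r, q \geq 2$. The \emph{table} of $P$ is the function $x \mapsto \fl{P(x)} \bmod q$ on $\{0,\ldots,r\}^v$. There are $(rq)^{O(1)}$ tables. We can list them in $(rq)^{O(1)}$ time, and then find the table of a given $P$ in the list in $O(\log (rq))$ time.
\end{lemma}

Let $p$ be a uniformly random prime in $[h^{30}, 2h^{30}]$. Given integers $x_1,\ldots,x_5$ and a \emph{scale} $\ell \geq 0$, put $r_j = \fl{x_j/2^\ell} \bmod p$. We say that the integers \emph{pass} at this scale if $(r_1+\cdots+r_5) \bmod p \in \{1,\ldots,5\}$.

\begin{lemma}
\label{lem:pass}
Let $|x_j| \leq N^{O(1)}$. If $x_1+\cdots+x_5 > 0$, then the integers pass at one of the first $O(\log N)$ scales. Otherwise, they pass at one of these scales with probability $\Ot(h^{-30})$.
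\end{lemma}

We will always have $x_5 = -\fl{P(x)}$ for a polynomial $P$. Then $r_5$ is given by a table, since $\fl{-\fl{P}/2^\ell} = -\fl{(P+2^\ell-1)/2^\ell}$.

\vspace{0.2em}
\textbf{Blocks and Slopes}
Number the rows above the line $1,2,\ldots$ going outwards, and likewise the rows below it. The tile $(a,b,c,d)$ consists of upper rows $1,\ldots,a$, lower rows $1,\ldots,b$, and columns $c,\ldots,d$.

Let $S(a,d)$ count the free 1s in the first $a$ upper rows and the first $d$ columns. For given $c \leq d$, let $U(a) = S(a,d) - S(a,c-1)$, and let $V(a)$ count all free entries of the same region. Primes denote the same functions for the lower rows, so that $u = U(a)+U'(b)$ and $w = V(a)+V'(b)$. Everything we prove for one half also holds for the other.

Cut the rows and columns along the line and along the sides of all tiles of $\mathcal{T}$, and then further into \emph{blocks} of at most $g$ rows or columns. As $k \leq M/g$, we get $O(n/g)$ row blocks and $O(M/g)$ column blocks. The rows of a block have their free entries in the same columns, and similarly for the columns of a block. Hence $V(a)$ is a polynomial of degree at most two in $(a,c,d)$ as long as each of these stays in one block. We cut the row blocks further into $O(n/h)$ \emph{groups} of at most $h$ rows.

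Let $\theta(w) = \phi(w+1)-\phi(w)$. This slope is non-increasing and lies in $[0,1]$. By concavity, any two tiles with counts $(w,u)$ and $(w',u')$ satisfy
\begin{equation}
\label{eq:tangent}
	\bigl(u'-\phi(w')\bigr) - \bigl(u-\phi(w)\bigr) \geq \bigl(u'-\theta(w)w'\bigr) - \bigl(u-\theta(w)w\bigr).
\end{equation}
For given columns, let $a(\sigma)$ be the smallest row that maximises $U(a)-\sigma V(a)$, and let $a_G(\sigma)$ be the smallest maximiser within a group $G$. Define $b(\sigma)$ similarly. Since $V$ and $V'$ are non-decreasing, these functions are non-increasing in $\sigma$.

Among the tiles that maximise $u-\phi(w)$, choose one with the smallest $a+b$, and call it the \emph{best tile}. It is violating if any tile is. By~\eqref{eq:tangent}, it satisfies $a = a(\theta(w))$ and $b = b(\theta(w))$.

\vspace{0.2em}
\textbf{Searching One Side}
A \emph{probe} consists of columns $c \leq d$, an interval $I$ within a group, and a rational polynomial $P$ of degree below $60$. It asks for the smallest $a \in I$ with $U(a) > P(a)$, if there is one.

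\begin{lemma}
\label{lem:probe}
After $\Ot(nM^2/h)$ preprocessing, every probe can be answered correctly in expected time $\Ot(\sqrt h)$. Probes may depend on earlier answers.
\end{lemma}

\begin{proof}
Draw a prime $p$. We have $U(a) > P(a)$ exactly when the five integers $-S(a,c-1)$, $S(a,d)$, $0$, $0$, $-\fl{P(a)}$ have a positive sum. Fix $I$, a scale, and the table of $r_5$ as a function of the offset of $a$ in its group. There are $\Ot(nh^{O(1)})$ such choices.

The number of rows of $I$ that pass is now an inner product of two vectors indexed by $(a,r) \in I \times \Z_p$. One depends only on $d$, and has a 1 where $r = r_2$. The other depends only on $c$, and has a 1 where $r_2 = r$ would make row $a$ pass. We apply Lemma~\ref{lem:pool} to each choice, with $n_1 = n_2 = M$ and with $\gamma$ so large that the total time is $\Ot(nM^2/h)$.

To answer a probe, we use these counts in a binary search for the first row that passes at some scale. We test that row directly, and continue with the rest of $I$ if the test fails. The answers do not depend on $p$, and so neither do the probes. By Lemma~\ref{lem:pass}, a probe has $\Ot(h^{-29})$ failed tests in expectation.
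\qed\end{proof}

For rational $\sigma$ we can compute $a_G(\sigma)$ with $O(\log N)$ probes, by binary search on the constant $\lambda$ in $P(a) = \lambda + \sigma V(a)$. We can also compute $a(\sigma)$ for $r$ given slopes with $\Ot(r+n/h)$ probes. To do so, we try every group for the median slope, and recurse on two ranges of groups that, by monotonicity, share only one group.

This allows us to complete tiles of which three sides are known.

\begin{lemma}
\label{lem:extend}
Given a list $\mathcal{L}$ of triples $(b,c,d)$, we can find a violating tile $(a,b,c,d)$ with $(b,c,d) \in \mathcal{L}$, if one exists, in expected time $\Ot((|\mathcal{L}| + nM^2/h)\sqrt h)$.
\end{lemma}

\begin{proof}
Fix $c$ and $d$. From the upper convex hull of the points $(V'(b),U'(b))$ of the rows in the list, we get slopes $1 = \sigma_0 > \cdots > \sigma_r = 0$ and distinct rows $b_1,\ldots,b_r$ such that $b_j$ maximises $U'-\sigma V'$ over the list for all $\sigma \in [\sigma_j,\sigma_{j-1}]$. By~\eqref{eq:tangent}, a violating tile with $\theta(w)$ in this interval remains violating if we replace its rows by $a(\theta(w))$ and $b_j$. So it suffices to test the pairs $(a,b_j)$ with $a(\sigma_{j-1}) \leq a \leq a(\sigma_j)$.

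Order these pairs by $j$ and then by $a$. Both $a$ and $w$ are non-decreasing in this order. Using binary search, cut the sequence wherever $j$, the group of $a$, or the piece of $w$ changes. This gives $O(r + n/h + W^{0.47}) = O(r+n/h)$ segments. Each is tested by one probe, with $P(a) = \tilde\phi(V(a)+V'(b_j)) - U'(b_j)$.
\qed\end{proof}

We call this procedure, and its mirror image for triples $(a,c,d)$, \textsc{Extend}. We can afford lists of $O(nM^2/h)$ triples. It remains to produce such lists so that one of them contains three sides of a violating tile.

\vspace{0.2em}
\textbf{Flat and Curved Classes}
Let $\tilde\theta(w) = \tilde\phi(w+1)-\tilde\phi(w)$ for $0 \leq w < W$, so that $|\tilde\theta - \theta| \leq 2W^{-2}$. We make the last point of each piece a piece of its own, after which $\tilde\theta$ is also a polynomial on every piece. Define
\[
	\theta_i = ig/M, \qquad J_i = \{w \mid \theta_i \leq \tilde\theta(w) < \theta_{i+1}\}, \qquad \kappa = 1/(M^2h^3).
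\]
The $O(M/g)$ non-empty sets $J_i$ are called \emph{classes}. A class is \emph{curved} if $n \leq Mh^3$, the class is an interval within one piece, and $\tilde\theta(w) - \tilde\theta(w+1) \geq \kappa$ whenever $w$ and $w+1$ belong to it. Otherwise it is \emph{flat}. A curved class has at most $gMh^3+1$ elements.

\begin{lemma}
\label{lem:flat}
There are $O(n/(gh^3))$ flat classes.
\end{lemma}

\begin{proof}
If $n > Mh^3$, the bound holds for the number of all classes. Otherwise, cut each piece into $O(1)$ parts such that $\tilde\theta(w)-\tilde\theta(w+1) \geq \kappa$ holds either for all consecutive points of a part, or for none. On a part $I$ of the second kind, $\tilde\theta$ changes by at most $\kappa$ per step, since $\theta$ is non-increasing and $4W^{-2} \leq \kappa$. Hence $I$ meets at most $2 + |I|\kappa M/g$ classes, which sums to $O(W^{0.47} + n/(gh^3))$.

If $J_i$ meets two parts, then an end point $e$ of a part lies between two of its elements. So $\tilde\theta(e)$ is within $4W^{-2}$ of $[\theta_i,\theta_{i+1}]$, which happens for $O(W^{0.47})$ classes. Any other class lies in one part of the first kind, and is curved. Finally, $W^{0.47} = O(n^{0.94}) = O(n/(gh^3))$.
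\qed\end{proof}

Let $\mathcal{S} \subset [0,2]$ consist of all multiples of $h/M$, together with those multiples of $1/(Mh^2)$ that are within $2g/M$ of $\theta_i$ for some flat class $J_i$. By Lemma~\ref{lem:flat}, $|\mathcal{S}| = O(n/h)$.

For each $c \leq d$, each two consecutive slopes $\sigma < \sigma'$ of $\mathcal{S}$, and each group $G$ that meets $[a(\sigma'),a(\sigma)]$, we \emph{list} the rows $a_G(\sigma)$ and $a_G(\sigma')$ with the columns $c$ and $d$. We do the same for the lower rows. This gives $O(nM^2/h)$ triples and takes $\Ot(nM^2/h)$ probes. The next lemma describes how the best tile can escape these lists.

\begin{lemma}
\label{lem:escape}
Let $(a,b,c,d)$ be the best tile, and assume that $(a,c,d)$ is not listed. Then $w$ lies in a curved class, and row $a$ has more than $M/h^3$ free entries in columns $c,\ldots,d$. Moreover, some row $a' > a$ of the same group satisfies
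\[
	\bigl|U(a')-U(a) - \theta(w)(V(a')-V(a))\bigr| \leq h^2 .
\]
\end{lemma}

\begin{proof}
Take consecutive slopes $\sigma \leq \theta(w) < \sigma'$ of $\mathcal{S}$, and let $G$ be the group of $a$. As $a = a(\theta(w))$, the rows $a' = a_G(\sigma)$ and $a'' = a_G(\sigma')$ are listed. By monotonicity, $a'' < a < a'$. Let $\mu$ be the number of free entries that each row of $G$ has in columns $c,\ldots,d$. It is positive, since $a_G$ is not constant. As $a'$, $a$ and $a''$ are the smallest maximisers for their slopes,
\[
	\sigma < \frac{U(a')-U(a)}{\mu(a'-a)} \leq \theta(w) < \frac{U(a)-U(a'')}{\mu(a-a'')} \leq \sigma' .
\]
The two fractions differ by at least $1/(\mu h^2)$, so $1/(\mu h^2) < \sigma'-\sigma \leq h/M$. This gives $\mu > M/h^3$. It also gives $\sigma'-\sigma > 1/(Mh^2)$, so the class of $w$ is not flat. Finally, the first fraction is within $h/M$ of $\theta(w)$, and its denominator is $V(a')-V(a) \leq hM$.
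\qed\end{proof}

If $n > Mh^3$, there are no curved classes and the lists suffice. From now on we assume $n \leq Mh^3$.

\vspace{0.2em}
\textbf{Locating the Remaining Tiles}
Fix column blocks $C$ and $D$, with $C$ to the left of $D$. Let $c_0$ be the last column of $C$ and $d_0$ the first column of $D$, and write $U_0$ and $V_0$ for $U$ and $V$ at these columns. A row, and its block, is \emph{heavy} if the row has at least $M/(2h^3)$ free entries in columns $c_0,\ldots,d_0$.

For each curved class $J_i$, let $a_i^{\pm}$ maximise $U_0(a) - \theta_iV_0(a) \pm 4ga$. A heavy upper block is \emph{crowded} if it is contained in more than $h^4$ of the intervals $(a_i^-,a_i^+]$. With two convex hulls we find all the rows $a_i^\pm$, and then the crowded blocks, in $\Ot(n)$ time for each pair $(C,D)$.

\begin{lemma}
\label{lem:locate}
For $(c,d) \in C \times D$ and $w \in J_i$, we have $a_i^- \leq a(\theta(w)) \leq a_i^+$. The crowded blocks contain $O(n/h)$ rows in total.
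\end{lemma}

\begin{proof}
The contributions of a row to $U - \theta(w)V$ and to $U_0 - \theta_iV_0$ differ by at most $2g-2$ because of the extra columns, and by at most $g+1$ because of the slope. This is less than $4g$. Hence $a_i^-$ has a larger value of $U-\theta(w)V$ than every smaller row, and $a_i^+$ has a larger value than every larger row. This proves the first claim.

A crowded block lies in an interval $(x,y]$ with $x = a_i^-$, $y = a_j^+$ and $j - i \geq h^4$. Write $\Delta U = U_0(y)-U_0(x)$ and $\Delta V = V_0(y)-V_0(x)$. By the choice of $x$ and $y$,
\[
	\Delta U - \theta_i \Delta V \leq 4g(y-x) \quad\text{and}\quad \Delta U - \theta_j \Delta V \geq -4g(y-x).
\]
Subtracting gives $\Delta V \leq 8M(y-x)/h^4$, so at most a fraction $16/h$ of the rows in $(x,y]$ are heavy. A minimal family of such intervals that covers the crowded blocks covers no row more than twice. Thus these blocks have at most $32n/h$ rows.
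\qed\end{proof}

We add the rows of the crowded blocks to our list, for all $(c,d) \in C \times D$. The list still has $O(nM^2/h)$ triples.

A \emph{task} is a tuple $(C,D,A,i,b)$ with the following properties. The class $J_i$ is curved. The upper block $A$ is heavy, is not crowded, and meets $[a_i^-,a_i^+]$. The lower row $b$ is heavy. Finally, for the first row $a_0$ of $A$, the value $w$ of the tile $(a_0,b,c_0,d_0)$ is within $3gn$ of $J_i$. Note that $w$ varies by at most $3gn$ as $(a,c,d)$ ranges over $A \times C \times D$.

A \emph{candidate} of this task is a tuple $(a,a',c,d)$, where $a < a'$ lie in the same group of $A$ and $(c,d) \in C \times D$, that satisfies two conditions:
\begin{enumerate}
\item the tile $(a,b,c,d)$ has $w \in J_i$;
\item with $\xi = \tilde\theta(w)(V(a')-V(a))$, the number $U(a')-U(a)-\fl{\xi}$ is congruent modulo $g^2$ to an integer in $[-2h^2,2h^2]$.
\end{enumerate}
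Neither condition involves the 1s below the line.

\begin{lemma}
\label{lem:count}
There are $O(nM^2h^{10}/g^2)$ tasks, and they have $O(nM^2h^{16})$ candidates in total.
\end{lemma}

\begin{proof}
Fix $C$ and $D$. For each $i$, at most two blocks meet $[a_i^-,a_i^+]$ without lying in $(a_i^-,a_i^+]$. Hence $O(h^4n/g)$ pairs $(A,i)$ occur in tasks. For each pair, the last property of a task confines $w$ to an interval of length $O(gMh^3)$. Every heavy row adds at least $M/(2h^3)$ to $w$, so there are $O(gh^6)$ choices for $b$. Multiplying by the $O(M^2/g^2)$ pairs $(C,D)$ gives the first bound.

There are thus $O(nM^2h^5)$ choices for $(C,D,A,i,a,a',c,d)$. Fix one, and let $b$ range over the heavy rows with $w \in J_i$. Then $\xi$ stays in an interval of length $gh$, so the congruence leaves $O(h^2)$ values for $\fl{\xi}$. Since $J_i$ is curved and $A$ is heavy, different rows $b$ give values of $\xi$ that differ by at least $\kappa\,(M/(2h^3))^2 = 1/(4h^9)$. This leaves $O(h^{11})$ rows $b$.
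\qed\end{proof}

The tasks can be enumerated by binary search among the heavy blocks and rows. The candidates, however, are too many to enumerate.

\vspace{0.2em}
\textbf{Filtering the Candidates}
Draw a new prime $p$. The tile of a candidate is violating exactly when the five integers
\[
	-S(a,c-1), \quad S(a,d), \quad -S'(b,c-1), \quad S'(b,d), \quad -\fl{\tilde\phi(w)}
\]
have a positive sum. We say that the candidate passes if these integers do.

Cut each column block into \emph{runs} of at most $h^{12}$ columns. An \emph{alarm} consists of a task, a scale, a column $c \in C$ and a run $R \subseteq D$, such that some candidate with this $c$ and with $d \in R$ passes at this scale.

\begin{proposition}
\label{prop:alarms}
All alarms can be found in $\Ot(nM^2/h)$ time.
\end{proposition}

\begin{proof}
Fix a scale. We index rows and columns by their offsets within blocks, and use zero entries for offsets beyond the end of a block. For a task, define an array $T$ by letting $T[c,d,r]$, for $r \in \Z_p$, be the number of candidates $(a,a',c,d)$ with $(r_1+r_2+r_5+r) \bmod p \in \{1,\ldots,5\}$. Within a task, $r_3$ depends only on $c$ and $r_4$ only on $d$. The alarms therefore correspond to the positive sums
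\begin{equation}
\label{eq:alarm}
	\sum_{d \in R} T[c,\,d,\,r_3(c)+r_4(d)] .
\end{equation}
We use Lemma~\ref{lem:pool} twice: first to represent the arrays $T$ without computing them, and then to evaluate~\eqref{eq:alarm} on this representation.

\emph{First application.}
Within a task, $w$ and $V(a')-V(a)$ are polynomials in the offsets $(a,a',c,d)$. On $J_i = [w_1,w_2]$, both $\tilde\phi$ and $\tilde\theta$ are polynomials in $w$. Also, $w \in J_i$ if and only if $\fl{(w-w_1)/W}$ and $\fl{(w_2-w)/W}$ are both even. Hence four tables determine whether $w \in J_i$ and, if so, the values $\fl{\xi} \bmod g^2$ and $r_5$. We call these tables the \emph{label} of the task. By Lemma~\ref{lem:tables} there are at most $g^{\nu}$ labels, for an integer constant $\nu$, and we find the label of a task in $\Ot(1)$ time.

Fix $A$ and a label. Whether $(a,a',c,d)$ is counted in $T[c,d,r]$ now depends on the block $D$ only through the two residues
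\[
	r_2 \quad\text{and}\quad \bigl(S(a',d)-S(a,d)\bigr) \bmod g^2 .
\]
Let $y_D$ be the vector indexed by the offsets $(a,a',d)$ and by a pair in $\Z_p \times \Z_{g^2}$, with a 1 where the pair equals these residues. Let $B_C$ be the 0--1 matrix whose row $(c,d,r)$ marks the indices with this $d$ that would be counted in $T[c,d,r]$. This matrix does not depend on $D$, and its dimensions are at most $g^6$. Every task with this block $A$ and this label has $T = B_Cy_D$.

For each $A$ and each label, apply Lemma~\ref{lem:pool} with $h^\gamma = g^{\nu+6}$ to all $B_C$ and $y_D$. The total time, and the total number of pool vectors, is
\[
	O\bigl((n/g)\, g^{\nu} (M^2/g^{\nu+6} + Mh^{O(1)})\bigr) = O(nM^2/g^7).
\]
We then write the array of each task as a combination of $O(\sqrt h)$ pool vectors. By linearity, it remains to evaluate~\eqref{eq:alarm} with each of these in place of $T$.

\emph{Second application.}
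Fix a pool vector $Z$, used by $n_Z$ tasks, and one of the $g/h^{12}$ runs $R$ of offsets. We form vectors indexed by $(d,r') \in R \times \Z_p$, and so of dimension at most $h^{43}$. For each of the $gp$ pairs $(c,r)$, take the vector with entries $Z[c,d,r+r']$. For each of the $n_Z$ tasks, take the vector with a 1 at every $(d,r_4(d))$. The required sum is the inner product of the vector of $(c,r_3(c))$ with the vector of the task.

Lemma~\ref{lem:pool} with $\gamma = 43$ prepares these vectors in time
\[
	O\bigl(gp\,n_Z/h^{43} + (gp+n_Z)g\bigr) = O(gn_Z + g^3),
\]
and then gives each of the at most $gn_Z$ required sums in $\Ot(\sqrt h)$ time. By Lemma~\ref{lem:count}, we have $\sum_Z n_Z = O(nM^2h^{10.5}/g^2)$. Summing over all $Z$ and $R$ gives
\[
	\Ot\Bigl(\frac{g}{h^{12}} \Bigl(g\sqrt h \cdot \frac{nM^2h^{10.5}}{g^2} + g^3 \cdot \frac{nM^2}{g^7}\Bigr)\Bigr) = \Ot(nM^2/h).
\]
There are $O(\log N)$ scales, which completes the proof.
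\qed\end{proof}

Each alarm names at most $h^{12}$ triples $(b,c,d)$, one for each $d \in R$. Algorithm~\ref{alg:violate} passes these triples to \textsc{Extend} in batches.

\begin{algorithm}[tb!]
\caption{\textsc{FindViolation}}
\label{alg:violate}
\Input{a band, a dividing line, a threshold $t$}
\Output{a solution to Problem~\ref{prob:violating}}
compute $\tilde\phi$ and the classes, and prepare the probes\;
$\mathcal{L} \leftarrow$ the listed upper triples, and those of the crowded blocks\;
$\mathcal{L}' \leftarrow$ the listed lower triples\;
\lIf{\textsc{Extend} finds a tile for $\mathcal{L}$ or for $\mathcal{L}'$}{\Return it}
draw a new prime and compute all alarms\;
\ForEach{batch of $\lceil nM^2/h^{13} \rceil$ alarms (the last may be smaller)}{
	\lIf{\textsc{Extend} finds a tile for the triples of the batch}{\Return it}
}
\Return none\;
\end{algorithm}

\begin{proof}[of Proposition~\ref{prop:violating}]
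The algorithm returns only violating tiles. Conversely, assume that the best tile $(a,b,c,d)$ is violating. If $(a,c,d) \in \mathcal{L}$ or $(b,c,d) \in \mathcal{L}'$, then \textsc{Extend} finds a tile.

Otherwise, Lemma~\ref{lem:escape} applies to both halves. So $w$ lies in a curved class $J_i$, and rows $a$ and $b$ each have more than $M/h^3 \geq 4g$ free entries in the tile. Hence $c$ and $d$ lie in different blocks $C$ and $D$, for which both rows are heavy. The block $A$ of $a$ is not crowded, and it meets $[a_i^-,a_i^+]$ by Lemma~\ref{lem:locate}. Thus $(C,D,A,i,b)$ is a task. The row $a'$ of Lemma~\ref{lem:escape} satisfies $|U(a')-U(a)-\fl{\xi}| \leq h^2+2 \leq 2h^2$, so $(a,a',c,d)$ is a candidate. By Lemma~\ref{lem:pass} it passes at some scale, whatever the prime. Some alarm therefore names $(b,c,d)$, and a tile is found.

The work before the loop, and each batch, takes expected time $\Ot(nM^2/\sqrt h)$. Here we use that the new prime is independent of the prime of the probes. Call an alarm \emph{false} if none of its triples extends to a violating tile. Such an alarm is caused by a candidate that passes although its tile is not violating. By Lemmata~\ref{lem:pass} and~\ref{lem:count}, the expected number of false alarms is $\Ot(nM^2/h^{14})$. Every processed batch but the last is full and consists of false alarms, so the expected number of batches is $\Ot(1)$.
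\qed\end{proof}

\section{Related Work}
\label{sec:related}

Closest to this paper is the work of Tatti and Vreeken~\cite{stijl}. We keep their score, their overlapping tiles and their guarantee of optimality, and change only the search. The earlier search of Gionis et al.~\cite{gionis} is a randomised heuristic.

Optimising entropy through linear objectives, as in~\eqref{eq:tangent}, is an old idea. Fukuda et al.~\cite{fukuda} use it to find regions of a grid for decision trees. Agarwal et al.~\cite{apv} and Matheny and Phillips~\cite{mp} use it to approximate scan statistics. A single linear objective can be optimised in subcubic time, as shown by Vassilevska Williams and Xu~\cite{vx} for bounded entries and by Alman and Vassilevska Williams~\cite{av} for integers of polynomial size. An exact search along these lines may, however, need a call for every vertex of the convex hull of the points $(w,u)$, and so does not yield our theorem.

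The construction behind Lemma~\ref{lem:pool} is due to~\cite{av}, and rests on an identity of Sch\"onhage~\cite{schonhage}. We include a proof because we need vector-valued outputs and an arbitrarily large polynomial saving in the size of the pool. Combining this structure with hashing modulo a prime also follows~\cite{av}. The scales in Lemma~\ref{lem:pass} are the reduction from inequalities to equalities of Vassilevska Williams and Williams~\cite{vw}.

Proposition~\ref{prop:alarms} is related to the recent algorithms for hypercliques~\cite{fischer,alppw,cimy,bg}, which also speed up a sum over four indices by sharing partial sums. Their sums range over a full grid, whereas our candidates form a sparse set that depends on the data. We do not use their theorems.

Lemma~\ref{lem:pieces} uses the determinant method of Bombieri and Pila~\cite{bp}, in the o-minimal setting of Pila and Wilkie~\cite{pw}. Habegger~\cite{habegger} studies points that are close to a definable set, as we do. Our proof does not count such points, but bounds how often they change sides.

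\section{Discussion}
\label{sec:discussion}

A run of \textsc{Stijl} that ends with $K$ tiles searches for a subtile $2K-1$ times. By Theorem~\ref{thm:main}, it can be carried out in expected time $\Ot(K^{1+\varepsilon}NM^{2-\varepsilon})$, in place of $O(KNM^2)$.

Proposition~\ref{prop:violating} uses little about entropy. The score has to be continuous, convex, non-negative, zero on the diagonal, and definable from arithmetic and the exponential function. It therefore also holds for the Gini and $\chi^2$ scores.

The result has three limits. First, it gives no saving once the tree has about $M$ tiles, since we need the free entries to follow one pattern within each block. We leave that case open. Second, the running time is an expectation, whereas \textsc{FindTile} is deterministic. Third, $\varepsilon$ is tiny and the hidden constants are huge. \textsc{FindTile} remains the method to use in practice, and we report no experiments.

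\section{Conclusion}
\label{sec:conclusion}

We showed that an optimal subtile can be found exactly in expected time $\Ot(NM^{2-\varepsilon}k^{\varepsilon})$. Up to logarithmic factors, this improves the bound $\Theta(NM\min(N,M))$ polynomially for every shape of the data, as long as the tree has at most $\min(N,M)^{1-\delta}$ tiles. The true exponent of the problem is unknown.

\appendix
\section{Proofs}
\label{sec:apx}

The real field with exponentiation is o-minimal~\cite{wilkie}. We use two standard consequences~\cite{dries}, for a fixed first-order formula in this structure with real parameters. If the formula defines a subset of $\mathbb{R}$, then this set is a union of $O(1)$ points and intervals. If it defines a function on an interval, then after removing $O(1)$ points the function is $C^{60}$, and the absolute value of each of its first $60$ derivatives is monotone on each remaining interval. Both bounds are independent of the parameters. The function $\phi$ is defined by such a formula, with parameters $o$, $z$ and $t$.

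\begin{proof}[of Lemma~\ref{lem:pieces}]
We may assume that $W$ is large. We first show that suitable pieces exist, and then how to find them.

\emph{Short intervals.}
Remove from $[0,W]$ its end points and the $O(1)$ points described above. Let $w$ be at distance at least $\Delta$ from all removed points, and let $1 \leq j \leq 60$. On an interval of length $\Delta/2$ on one side of $w$ we have $|\phi^{(j)}| \geq |\phi^{(j)}(w)|$. The $j$th finite difference of $\phi$ over this interval is at most $2^jW$ in absolute value. The mean value theorem gives $|\phi^{(j)}(w)| = O(W\Delta^{-j})$.

The $O(1)$ integers within distance $1$ of a removed point become pieces of their own, with constant polynomials. Put $\lambda = W^{-0.46}$. For $\Delta = 1,2,4,\ldots$, cut the points at distance between $\Delta$ and $2\Delta$ into $O(1/\lambda)$ intervals of length at most $\lambda\Delta$. This gives $O(W^{0.46}\log W)$ intervals, so it suffices to split each into $O(1)$ pieces.

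Fix one such interval $J$, and write its points as $w = w_0 + \Delta x$ with $0 \leq x \leq \lambda$. As functions of $x$, both $w/W$ and $\phi(w)/W$ have bounded derivatives up to order $60$. In particular, the Taylor polynomial $P_0$ of degree $59$ satisfies $|P_0-\phi| = O(W\lambda^{60}) \leq W^{-26}$ on $J$.

\emph{Close points lie on a cubic.}
Call an integer point $(w,u)$ with $w \in J$ \emph{close} if $|u-\phi(w)| \leq W^{-25}$. Form the integer matrix with a row for each close point and a column for each of the ten monomials $w^iu^j$ with $i+j \leq 3$. The degrees of these monomials sum to $20$.

Take any ten rows, and divide each column by $W^{i+j}$. Up to errors $O(W^{-26})$, the entries are now values of ten functions of $x$ with bounded derivatives, at ten points of $[0,\lambda]$. Passing to divided differences extracts a Vandermonde factor of size at most $\lambda^{45}$ from the determinant of these values, and leaves bounded entries. The original determinant is therefore $O(W^{20}(\lambda^{45}+W^{-26})) = O(W^{-0.7})$. As it is an integer, it is zero.

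So the matrix has rank at most $9$. By Cramer's rule, all close points are zeros of a non-zero integer polynomial $F(w,u)$ of degree at most $3$, with coefficients $O(W^{20})$.

\emph{Close points rarely change sides.}
There are at most three values of $w$ for which $F(w,\cdot)$ vanishes identically, and we make them pieces of their own. At any other close point, $F(w,u+y)$ is a non-zero integer polynomial in $y$ with coefficients $O(W^{23})$. Its non-zero roots have modulus $\Omega(W^{-23})$. Hence $u$ is the only root of $F(w,\cdot)$ within $W^{-25}$ of $\phi(w)$. Consequently, $u > \phi(w)$ if and only if $w$ belongs to
\[
	E = \{w \in J \mid F(w,y) = 0 \text{ for some real } y \text{ with } \phi(w) < y \leq \phi(w)+W^{-25}\}.
\]
By o-minimality, $E$ and $J \setminus E$ consist of $O(1)$ points and intervals, which we take as pieces. Put $P = P_0 - 2W^{-26}$ on $E$, and $P = P_0 + 2W^{-26}$ elsewhere.

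Then $|P-\phi| \leq W^{-25}$, so $\fl{P(w)} = \fl{\phi(w)}$ at every integer $w$ without a close point. At a close point with $w \in E$ we have $u-1 < P(w) < \phi(w) < u$. At the other close points we have $u \leq \phi(w) < P(w) < u+1$. So the floors agree in these cases too.

\emph{Computing the pieces.}
For $w \leq o+z$ and $\rho w \leq y \leq \min(w,o)$, we have $y \leq \phi(w)$ exactly when $\gain(w,y) \leq t$. By bisection we thus obtain, for every integer $w$, the value $\fl{\phi(w)}$ and a rational $\bar\phi(w)$ within $W^{-3}$ of $\phi(w)$. Call an interval \emph{feasible} if some polynomial $P$ of degree below $60$ satisfies
\[
	\fl{\phi(w)} \leq P(w) < \fl{\phi(w)}+1 \quad\text{and}\quad |P(w)-\bar\phi(w)| \leq 2W^{-3}
\]
at all its integers. Maximising the slack in the strict inequalities is a linear program of fixed dimension. It is solved in linear time~\cite{megiddo}, with a rational solution of $O(\log W)$ bits.

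The pieces constructed above are feasible, and so are their subintervals. Hence repeatedly taking the longest feasible prefix, found by doubling and binary search, gives $O(W^{0.47})$ pieces in $\Ot(W)$ time.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:pool}]
We write $[\,\cdot\,]$ for the indicator of a condition.

\emph{The identity.}
Let $\Sigma = \{0\} \cup \{1,2,3\}^2$. We define functions on $\Sigma$ for the \emph{outer} symbols $i \in \{1,2,3\}$ and the \emph{inner} symbols $(e,f) \in \{1,2\}^2$:
\begin{align*}
	\alpha_i(x,y) &= [x=i], & \alpha_i(0) &= 1, & \alpha_{ef}(x,y) &= ([x=e]-[x=3])\,[y=f], \\
	\beta_i(x,y) &= [y=i], & \beta_i(0) &= -1, & \beta_{ef}(x,y) &= [x=e]\,([y=f]-[y=3]),
\end{align*}
and $\alpha_{ef}(0) = \beta_{ef}(0) = 0$. A direct check shows that, for symbols $q$ and $q'$,
\begin{equation}
\label{eq:schonhage}
	\sum_{\tau \in \Sigma} \alpha_q(\tau)\beta_{q'}(\tau) = [\,q = q' \text{ and } q \text{ is inner}\,].
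\end{equation}

\emph{Encoding.}
Let $m$ be the least integer with $4^m \geq h^\gamma$, and pad the matrices and vectors so that their common dimension is $4^m$. We index this dimension by the strings $e$ of $m$ inner symbols. Let $K = \Lambda m$, for an integer constant $\Lambda$ chosen below. Put $R = \fl{\binom{K}{m}^{1/2}}$, and assign distinct $m$-element sets $Q(i,j) \subseteq \{1,\ldots,K\}$ to the pairs $1 \leq i,j \leq R$.

Split the matrices, and the vectors, into batches of $n_0 = R\,3^{K-m}$, padding with zeros. Within a batch we index them as $B_{i,I}$ and $y_{j,J}$, where $I$ and $J$ are strings of $K-m$ outer symbols. Let $(Q,I,e)$ be the string of length $K$ that has $e$ at the positions in $Q$ and $I$ at the other positions. For such a string $q$ and for $\tau \in \Sigma^K$, put $\alpha_q(\tau) = \prod_l \alpha_{q_l}(\tau_l)$, and similarly for $\beta$. For each batch and each $\tau$ we compute
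\[
	\hat B(\tau) = \sum_{i,j,I,e} \alpha_{(Q(i,j),I,e)}(\tau)\, B_{i,I}[e]
	\quad\text{or}\quad
	\hat y(\tau) = \sum_{i,j,J,e} \beta_{(Q(i,j),J,e)}(\tau)\, y_{j,J}[e],
\]
where $B_{i,I}[e]$ is a column and $y_{j,J}[e]$ is an entry. This takes $h^{O(1)}$ time per batch.

Let $Q = Q(i,j)$, and let $\Omega$ be the set of strings $\tau$ whose symbols outside $Q$ are, in order, the pairs $(I_l,J_l)$. We claim that
\begin{equation}
\label{eq:decode}
	B_{i,I}\,y_{j,J} = \sum_{\tau \in \Omega} \hat y(\tau)\hat B(\tau).
\end{equation}
Expand the right-hand side. By~\eqref{eq:schonhage}, summing over the positions in $Q$ cancels a pair of terms unless their strings have the same inner symbols throughout $Q$. Each string has exactly $m$ inner symbols, so both terms then belong to the pair $(i,j)$. The positions outside $Q$ select $I$ and $J$, which proves~\eqref{eq:decode}.

\emph{The pool.}
Let $s = \lceil \delta m \rceil$ for a constant $0 < \delta < 1$. A \emph{box} is a string of length $K$ over $\Sigma \cup \{*\}$ with exactly $m-s$ symbols from $\{0,*\}$, in which every $0$ precedes every $*$. Its value is the sum of $\hat y(\tau)\hat B(\tau)$ over all ways to fill in the stars. The pool consists of all vectors $\hat B(\tau)$, and the values of all boxes for all pairs of batches.

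In~\eqref{eq:decode}, we keep the terms that have fewer than $s$ non-zero symbols in $Q$. Each is a multiple of a pool vector. In any other term, we replace the symbols in $Q$ after the $s$th non-zero one by stars. This partitions the other terms into $\binom{m}{s}9^s$ boxes. The number of pool vectors used is thus at most
\[
	\sum_{l \leq s} \binom{m}{l}9^l \leq (27/\delta)^{\delta m+1}.
\]
We choose $\delta$ so that $(27/\delta)^\delta \leq 4^{1/(2\gamma)}$, which makes this $O(\sqrt h)$. Each term is looked up in $\Ot(1)$ time.

It remains to bound the time for the boxes. A pair of batches has at most $(m+1)\binom{K}{m-s}9^{K-m+s}$ boxes. Since $n_0^2 \geq \frac14\binom{K}{m}9^{K-m}$ and $\binom{K}{m-s} \leq \binom{K}{m}(\Lambda-1)^{-s}$, this is at most
\[
	4(m+1)\,n_0^2 \bigl(9/(\Lambda-1)\bigr)^{s} \leq 4(m+1)\,n_0^2\,400^{-m},
\]
if we choose $\Lambda$ with $(9/(\Lambda-1))^{\delta} \leq 1/400$. The value of a box is a sum of at most $10^m$ vectors of length at most $4^m$. A pair of batches therefore costs $n_0^2\,m^{O(1)}10^{-m} = O(n_0^2/h^\gamma)$. There are $\lceil n_1/n_0\rceil \lceil n_2/n_0 \rceil$ pairs and $n_0 = h^{O(1)}$, which gives the stated bound.
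\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:tables}]
Reducing the coefficients of $P$ modulo $q$ into $[0,q)$ does not change the table. After this, $0 \leq P(x) \leq (rq)^{O(1)}$ on the grid. The table then depends only on the face that contains the coefficient vector, in the arrangement of the $(rq)^{O(1)}$ hyperplanes $P(x) = j$, where $x$ is a grid point and $j$ is an integer in this range. In fixed dimension, an arrangement of $H$ hyperplanes has $H^{O(1)}$ faces, and allows point location in $O(\log H)$ time after $H^{O(1)}$ preprocessing~\cite{dl}.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:pass}]
Let $s_\ell = \sum_j \fl{x_j/2^\ell}$. We have $s_\ell \leq 2s_{\ell+1}+5$, and $s_\ell \leq 0$ once $2^\ell > \max_j |x_j|$. If $s_0 > 0$, the last positive $s_\ell$ therefore lies in $\{1,\ldots,5\}$.

If $s_0 \leq 0$, then $s_\ell \leq 0$ for all $\ell$. Passing then requires $p$ to divide one of the $O(\log N)$ non-zero integers $s_\ell - j$ with $1 \leq j \leq 5$. Each of them has $O(\log N)$ prime factors, while $p$ is drawn from $\Omega(h^{30}/\log h)$ primes.
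\qed\end{proof}

\end{document}
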